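# Learning the engagement–response curve from responses logged after the outcome: bounds and minimax rates under smooth confounding

Claude

*Autonomous unpublished manuscript*

**Abstract**: In trials of mobile interventions, the average treatment effect at each level of engagement is usually studied by sensitivity analysis, because engagement is confounded and the exclusion restriction fails. We show that this curve can be learned when responses continue to be logged after the outcome is measured. We assume that responses are independent given a latent propensity path of Hölder smoothness $s$, that the mean of a bounded outcome is additive in the confounder and a function of the response rate, and that responses remain random at every level of engagement. The confounder may have any dimension. With $M$ messages before the outcome, $\lceil s\rceil$ further messages determine the curve to within $O(M^{1-s})$. For a monotone curve of constant sign and $N$ subjects per arm, the minimax risk in the maximum norm has order
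$$\min\{1,\ M(NM)^{-s/(2s+1)}+M^{1-s}\}.$$
The lower bound requires $M$ and the class constants to be large enough to admit our examples. The curve need not be continuous. Without the later messages, or when $s=1$, the data can fail to distinguish the exclusion restriction from a constant effect. For smooth curves, we extend the rate to abrupt changes in a cumulatively acting confounder and, up to logarithms, to habit in responding.

## 1 Introduction

A text message intervention may help patients because they receive its content, because they engage with it, or both. Spieker, Greevy, Nelson and Mayberry [1] formalized this question for the REACH diabetes trial. Their target is the local average treatment effect $\Delta(a)$ in the principal stratum [2] of subjects who would answer a proportion $a$ of the messages. They write
$$\Delta(a)=\Delta(1)\{\gamma+(1-\gamma)h(a)\},$$
where $h$ increases from zero to one. The exclusion restriction gives $\gamma=0$, while $\gamma=1$ means that the effect does not vary with engagement. Neither $\gamma$ nor $h$ is identified in their model, so the analyst must supply both. These two quantities are, however, what an investigator of engagement wants to find out.

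This paper gives conditions under which the trial itself supplies them. Messaging often continues beyond the date at which an outcome is measured. A response just before that date and a response just after it carry nearly the same information about slowly varying confounders. Only the first can affect the outcome. A contrast between such responses is therefore an approximate instrument for engagement within the intervention arm. It reveals the increments of $\Delta$, and randomization then fixes the level.

The difficulty is one of scale. One response moves engagement by only $1/M$, so a confounding bias of order $1/M$ is as large as the signal. Moreover, $M$ noisy increments must be added together to recover the curve. Under the assumptions of Section 2.2, we determine the cost of both problems. Uniformly consistent estimation is possible exactly when propensities are smoother than Lipschitz ($s>1$), $M\to\infty$, and $N/M^{1+1/s}\to\infty$. The whole curve, including any jumps, can then be estimated at the same worst-case rate as $\gamma$ alone.

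Later exposures have been used before to correct confounding [3, 4], and so has differencing [5]. Section 7 compares these and other antecedents with our results.

In Section 2, we state the model and construct the instrument. Section 3 gives explicit bounds on $\Delta$, and Section 4 gives an estimator and its risk. Section 5 proves matching lower bounds. Section 6 relaxes the model for responses, and Section 7 discusses limitations and earlier work.

## 2 Definitions, assumptions, and an internal instrument

### 2.1 Notation

Let $R_t\in\{0,1\}$ indicate whether a subject would answer message $t$ under the intervention, for $t=1,\dots,2M$ with $M\ge2$. Write $R$ for the whole log. The outcome is measured between messages $M$ and $M+1$. Put
$$S=\sum_{t\le M}R_t,\qquad A=S/M,\qquad S_{-t}=S-R_t\quad(t\le M).$$
The potential outcomes $Y^0,Y^1$ lie in $[0,1]$. We assume randomization, consistency and no interference. We thus observe $N$ independent copies of $(R,Y^1)$ and, independently, $N$ copies of $Y^0$. For convenience $N$ is even. In expressions involving the log, $Y$ means $Y^1$.

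Define $\Delta(a)=E[Y^1-Y^0\mid A=a]$ on the grid $\{0,1/M,\dots,1\}$, and let $\|\cdot\|$ be the maximum norm on that grid. Write
$$d_k=\Delta\{(k+1)/M\}-\Delta(k/M),\qquad \Delta_{\rm ITT}=E[\Delta(A)],\qquad \gamma=\Delta(0)/\Delta(1).$$

Fix $s\ge1$ and let $m=\lceil s\rceil$. The class $\Sigma(s,L)$ consists of functions whose derivatives of orders $0,\dots,m-1$ are bounded by $L$, the last being Hölder with exponent $s-m+1$ and constant $L$. Let $c_i=(-1)^i\binom mi$. Writing an $m$th difference as an $(m-1)$-fold integral of a first difference of $f^{(m-1)}$ gives
$$\Big|\sum_{i=0}^m c_if(x+ib)\Big|\le Lb^s,\qquad f\in\Sigma(s,L).\tag{1}$$
Unsubscripted constants $C,c>0$ may change between lines. They depend only on $s$, $L$ and the constant $\kappa$ below.

### 2.2 Assumptions

Let $U$ be an unmeasured random element of arbitrary dimension.

1. **Latent propensity.** Given $U$, the $R_t$ are independent with means $p_t=p_U(t/M)$, for some $p_U:[0,2]\to[0,1]$. Write $v_t=p_t(1-p_t)$.
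2. **Smooth drift.** $p_U\in\Sigma(s,L)$ almost surely.
3. **Additivity.** $E[Y^z\mid U,R]=\mu(U)+z\Delta(A)$ for $z=0,1$.
4. **Relevance.** For $t\in J=\{t:M-M^{1-1/s}\le t\le M\}$ and $0\le k<M$,
$$\lambda_{t,k}:=E[v_t1\{S_{-t}=k\}]\ge\kappa/M.$$
5. **The $\gamma$-principle** [1]. $\Delta$ has constant sign and $|\Delta|$ is nondecreasing.

Let $\mathcal P$ be the class of laws satisfying Assumptions 1–5.

Assumptions 1 and 2 allow each subject an individual trajectory, related to prognosis $\mu(U)$ in any way. Assumption 3 has the form of the outcome model simulated in [1]. It permits a direct effect of assignment. It excludes effect modification by $U$, and it excludes feedback from the outcome to later responses given $U$. Assumption 4 asks that, at every level of engagement, some subjects still respond unpredictably near the outcome date.

### 2.3 An instrument built from the log

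For an integer $1\le w\le M/m$, put $b=w/M$ and $B=\{M-w+1,\dots,M\}$. For $t\in B$, define
$$V_t=\sum_{i=0}^m c_iR_{t+iw},\qquad \pi_{t,k}=P(S_{-t}=k).$$
Only the first response in $V_t$ precedes the outcome.

**Lemma 1.** *Suppose that Assumptions 1 and 2 hold and that $E[Y\mid U,R]=g_U(S)$ for some function $g_U$ with values in $[0,1]$. If $\lambda_{t,k}>0$, let*
$$\bar d_{t,k}=\lambda_{t,k}^{-1}E\big[v_t1\{S_{-t}=k\}\{g_U(k+1)-g_U(k)\}\big].$$
*Then $|\bar d_{t,k}|\le1$, and*
$$\big|E[V_tY1\{S_{-t}=k\}]-\lambda_{t,k}\bar d_{t,k}\big|\le Lb^s\pi_{t,k},\qquad
\big|E[V_tR_t1\{S_{-t}=k\}]-\lambda_{t,k}\big|\le Lb^s\pi_{t,k}.$$
*Under Assumption 3, $\bar d_{t,k}=d_k$.*

*Proof.* Let $e_t=E[V_t\mid U]$, so that $|e_t|\le Lb^s$ by (1). Given $U$, the pair $(V_t,R_t)$ is independent of $S_{-t}$, and
$$E[V_tR_t\mid U]=p_t+p_t(e_t-p_t)=v_t+p_te_t.$$
This gives the second inequality. On $\{S_{-t}=k\}$ we have $g_U(S)=g_U(k)+R_td$, where $d=g_U(k+1)-g_U(k)$. Also
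$$E[V_t\{g_U(k)+R_td\}\mid U]=v_td+e_t\{g_U(k)+p_td\}.$$
The last bracket lies in $[0,1]$, which gives the first inequality. The remaining claims follow from the definition of $\bar d_{t,k}$. ∎

## 3 Bounding local average treatment effects

Take $w=1$. When $s=2$, for example, the instrument is $V_M=R_M-2R_{M+1}+R_{M+2}$. Define the observable quantities
$$n_k=E[V_MY1\{S_{-M}=k\}],\qquad D_k=E[V_MR_M1\{S_{-M}=k\}],$$
$$G(k)=\sum_{i<k}\frac{n_i}{D_i},\qquad \Delta^*(k/M)=\Delta_{\rm ITT}+G(k)-E[G(S)].$$

**Theorem 1.** *Suppose that Assumptions 1–3 hold, that $M\ge m$, and that $\lambda_{M,k}$ and $D_k$ are positive for all $k<M$. Then*
$$\|\Delta^*-\Delta\|\le 2LM^{-s}\sum_{k<M}\frac{\pi_{M,k}}{D_k}.\tag{2}$$
*If $p_U$ is almost surely a polynomial of degree less than $m$ on $[1,1+m/M]$, then $\Delta^*=\Delta$. If Assumption 4 holds and $LM^{1-s}\le\kappa/2$, the positivity conditions are automatic and the bound (2) is at most $4LM^{1-s}/\kappa$.*

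*Proof.* Lemma 1 gives $|n_k-D_kd_k|\le2LM^{-s}\pi_{M,k}$. Hence the oscillation of $\delta(k)=G(k)-\Delta(k/M)$ is at most the right side of (2). Since $\Delta^*(k/M)-\Delta(k/M)=\delta(k)-E\delta(S)$, inequality (2) follows.

In the polynomial case $e_M=0$, so both errors in Lemma 1 vanish. Under Assumption 4, we have $D_k\ge\kappa/M-LM^{-s}\ge\kappa/(2M)$, and the $\pi_{M,k}$ sum to one. ∎

No restriction on the shape of $\Delta$ was used. The same proof bounds a contrast $\Delta(a')-\Delta(a)$ using only the levels between $a$ and $a'$. The ratios also remain interpretable under effect modification.

**Corollary 1.** *Suppose that Assumptions 1, 2 and 4 hold, with $M\ge m$ and $LM^{1-s}\le\kappa/2$. If $E[Y\mid U,R]=g_U(S)$, then $\sum_k|n_k/D_k-\bar d_{M,k}|\le4LM^{1-s}/\kappa$.*

*Proof.* Use $\bar d_{M,k}$ in place of $d_k$ in the preceding proof. ∎

Each ratio thus approximates a nonnegatively weighted average of the change in mean outcome from one more response, with $U$ held fixed.

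## 4 Estimation and inference

To reduce variance, we average over a window. Set
$$r_{N,M}=M(NM)^{-s/(2s+1)}+M^{1-s},\qquad w=\big\lceil M(NM)^{-1/(2s+1)}\big\rceil,\qquad \varepsilon=Mb^s.$$
These choices give
$$M/\sqrt{Nw}\le\varepsilon\le Cr_{N,M}.\tag{3}$$
If $\varepsilon>1$ or $w>M/m$, then $r_{N,M}\ge c$, and we put $\widehat\Delta=0$. Assume otherwise for the rest of this section. Then $b\le M^{-1/s}$ and $B\subset J$.

Write $\operatorname{av}_t$ for the average over $t\in B$, and let $\lambda_k=\operatorname{av}_t\lambda_{t,k}$. For a positive vector $x=(x_0,\dots,x_{M-1})$, define its roughness as
$$I(x)=\sum_{k=1}^{M-1}\frac{(x_k-x_{k-1})^2}{x_k+x_{k-1}}.$$
Let $\mathbb P_1,\mathbb P_2$ denote empirical means over the two halves of the intervention arm, and $\mathbb P$ the mean over the whole arm. The estimator has four steps.

1. Compute $\widehat\lambda_k=\mathbb P_1[X1\{S=k+1\}]$, where $X=\operatorname{av}_tV_tR_t$.
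2. Let $\tilde\lambda$ minimize $\max_k|\widehat\lambda_k/x_k-1|$ over $x\in[\kappa/M,1]^M$ with $I(x)\le1/w$. Put $\omega_k=1/\tilde\lambda_k$.
3. Compute $\widehat G(k)=\mathbb P_2\big[Y\operatorname{av}_tV_t\,\omega_{S_{-t}}1\{S_{-t}<k\}\big]$.
4. Let $\widehat\Delta(k/M)$ be $\widehat\Delta_{\rm ITT}+\widehat G(k)-\mathbb P[\widehat G(S)]$, truncated to $[-1,1]$. Here $\widehat\Delta_{\rm ITT}$ is the difference of the arm means.

The roughness constraint makes the noise in neighboring increments cancel. The next lemma shows that the true $\lambda$ always satisfies it. Put
$$X_+=\operatorname{av}_tR_t(1-p_t),\qquad X_-=\operatorname{av}_t(1-R_t)p_t.$$
Both lie in $[0,1]$, and conditional independence gives
$$E[X_+1\{S=k+1\}]=\lambda_k=E[X_-1\{S=k\}].\tag{4}$$

**Lemma 2.** *Under Assumptions 1 and 4, $I(\lambda)\le1/w$.*

*Proof.* By (4), $\lambda_{k-1}\pm\lambda_k=E[(X_+\pm X_-)1\{S=k\}]$. The Cauchy–Schwarz inequality on each event $\{S=k\}$ therefore gives
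$$I(\lambda)\le E\left[\frac{(X_+-X_-)^2}{X_++X_-}\right],$$
with $0/0=0$. The denominator is $\operatorname{av}_t|R_t-p_t|$, which is at least $\operatorname{av}_tv_t$. Given $U$, the numerator has mean $w^{-1}\operatorname{av}_tv_t$. ∎

We use two standard maximal inequalities for an empirical mean $\mathbb P_n$ of $n$ independent, identically distributed observations [6]. First, for real random variables $H$ and $Q$,
$$E\sup_x\big|(\mathbb P_n-E)[H1\{Q<x\}]\big|\le4(EH^2/n)^{1/2}.\tag{5}$$
This follows by symmetrizing, ordering the observations by $Q$, and applying Doob's inequality. Second, if $|H_k|\le a$ and $EH_k^2\le a$ for $k=1,\dots,M$, Bernstein's inequality gives
$$E\max_k|(\mathbb P_n-E)H_k|\le C(\sqrt y+y),\qquad y=a\log M/n.\tag{6}$$

Write $V_t=R_t-p_t+F_t$. Given $U$ and $R_1,\dots,R_M$, the $F_t$ with $t\in B$ are bounded and independent, with means $e_t$. Since $b^{2s}\le M^{-2}\le1/w$, any coefficients $\alpha_t\in[-1,1]$ determined by $R_1,\dots,R_M$ satisfy
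$$E(\operatorname{av}_t\alpha_tF_t)^2\le L^2b^{2s}+C/w\le C/w.\tag{7}$$

**Lemma 3.** *Under Assumptions 1, 2 and 4, for $H\in\{1,Y\}$ and $i=1,2$,*
$$E\max_k\lambda_k^{-1}\big|(\mathbb P_i-E)[HX1\{S=k+1\}]\big|\le C\varepsilon.$$

*Proof.* We have $X=X_++\operatorname{av}_tR_tF_t$. For the second summand, bound the maximum by the root of the sum of squares. The events $\{S=k+1\}$ are disjoint, so (7) gives the bound $CM/\sqrt{Nw}\le C\varepsilon$.

For the first summand, (4) shows that (6) applies with $a=M/\kappa$. By (3), $M\log M/N\le\varepsilon^2b\log M$. This is at most $C\varepsilon^2$, because $b\le M^{-1/s}$. ∎

**Theorem 2.** *Under Assumptions 1–5, $E\|\widehat\Delta-\Delta\|\le C\min(1,r_{N,M})$.*

*Proof.* The error is at most 2, so it suffices to prove the bound $C\varepsilon$.

*The weights.* Let $\eta=\max_k|\widehat\lambda_k/\lambda_k-1|$. Lemma 1 controls the bias of $\widehat\lambda_k$ and Lemma 3 controls its fluctuation, giving $E\eta\le C\varepsilon$. The event $\{\eta>1/2\}$ thus contributes at most $C\varepsilon$ to the risk.

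Condition on the first half of the sample, and suppose that $\eta\le1/2$. By Lemma 2, $\lambda$ is feasible in Step 2. Both $\widehat\lambda_k/\lambda_k$ and $\widehat\lambda_k/\tilde\lambda_k$ therefore lie in $[1-\eta,1+\eta]$. Consequently,
$$|\omega_k\lambda_k-1|\le4\eta,\qquad\lambda_k\le3\tilde\lambda_k,\qquad\omega_k\le M/\kappa.\tag{8}$$

*The bias.* Assumption 5 gives $\sum_k|d_k|\le1$. By Lemma 1 and (8), the conditional mean of $\widehat G(k)$ is within $4\eta+L\varepsilon/\kappa$ of $\Delta(k/M)-\Delta(0)$ for every $k$.

*The fluctuation.* Let $W=\operatorname{av}_tV_t\omega_{S_{-t}}$. Since $1\{S_{-t}<k\}=1\{S<k\}+R_t1\{S=k\}$, we have, for $k\ge1$,
$$\widehat G(k)=\mathbb P_2[YW1\{S<k\}]+\omega_{k-1}\mathbb P_2[YX1\{S=k\}].$$
By Lemma 3 and (8), the second term has expected maximal fluctuation at most $C\varepsilon$. By (3) and (5), so does the first, provided that $EW^2\le CM^2/w$.

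To prove this last bound, set $\omega_{-1}=\omega_0$ and $\omega_M=\omega_{M-1}$, and write
$$W=\omega_{S-1}X_+-\omega_SX_-+\operatorname{av}_tF_t\omega_{S_{-t}}.$$
The final term has second moment at most $CM^2/w$, by (7). On $\{S=k\}$, express the other two as
$$\begin{cases}\omega_k(X_+-X_-)+(\omega_{k-1}-\omega_k)X_+,&\omega_{k-1}\ge\omega_k,\\ \omega_{k-1}(X_+-X_-)+(\omega_{k-1}-\omega_k)X_-,&\omega_{k-1}<\omega_k.\end{cases}$$
The terms containing $X_+-X_-$ contribute at most $CM^2/w$ in total, because $E(X_+-X_-)^2\le1/w$. The remaining terms vanish for $k=0$ and $k=M$. For other $k$, in the first case, (4) and (8) give
$$(\omega_{k-1}-\omega_k)^2E[X_+^21\{S=k\}]\le\frac{3(\tilde\lambda_k-\tilde\lambda_{k-1})^2}{\tilde\lambda_k^2\,\tilde\lambda_{k-1}}\le\frac{6M^2}{\kappa^2}\cdot\frac{(\tilde\lambda_k-\tilde\lambda_{k-1})^2}{\tilde\lambda_k+\tilde\lambda_{k-1}}.$$
The second case is symmetric. Summing over $k$ and using $I(\tilde\lambda)\le1/w$ proves the bound on $EW^2$.

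*The level.* Let $\delta(k)=\widehat G(k)-\Delta(k/M)+\Delta(0)$. Before truncation,
$$\widehat\Delta(k/M)-\Delta(k/M)=\delta(k)-\mathbb P\delta(S)+\{\widehat\Delta_{\rm ITT}-\mathbb P\Delta(A)\}.\tag{9}$$
The first two terms together are at most $2\max_k|\delta(k)|$ in absolute value. Unconditionally, the last has mean zero and variance at most $C/N\le C\varepsilon^2$. Combining the bounds proves the theorem. ∎

**Corollary 2.** *Under Assumptions 1–5, the band $\widehat\Delta\pm Cr_{N,M}/\alpha$ covers $\Delta$ with probability at least $1-\alpha$. Let $\widehat\gamma$ be $\widehat\Delta(0)/\widehat\Delta(1)$ truncated to $[0,1]$, or zero if the denominator vanishes. If $|\Delta_{\rm ITT}|\ge\tau>0$, then $E|\widehat\gamma-\gamma|\le Cr_{N,M}/\tau$.*

*Proof.* The first claim is Markov's inequality. For the second, Assumption 5 gives $|\Delta(1)|\ge\tau$. Treating separately the cases in which $\|\widehat\Delta-\Delta\|$ does and does not exceed $\tau/2$ gives $|\widehat\gamma-\gamma|\le4\|\widehat\Delta-\Delta\|/\tau$. ∎

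## 5 Limits on what can be learned

In this section $M\ge12^s$, and constants depend only on $s$. We construct pairs of laws that attribute the same association either to confounding or to engagement.

### 5.1 A family of trials

Fix a smooth nondecreasing $\varphi$ that equals zero on $(-\infty,-2]$ and one on $[-1,\infty)$. For $0<\theta\le1$, let
$$q_\theta(x)=\tfrac34\theta^m\varphi\{(x-1)/\theta\}.$$
Its derivatives through order $m$ are bounded uniformly in $\theta$. Under a reference law $P_0$, draw $\theta$ uniformly, and let the propensity path $p^0$ be $q_\theta$ or $1-q_\theta$ with equal probabilities. Responses are independent given $p^0$.

**Lemma 4.** *Let $D\subset\{1,\dots,M\}$ be nonempty, and put $S_D=\sum_{u\in D}R_u$. For $t\in J$ and $0\le k\le|D|$, we have $E_0[v_t1\{S_D=k\}]\ge c/M$.*

*Proof.* By symmetry, assume that $k\le|D|/2$ and use only the paths $q_\theta$. Let $f(\theta)=P_\theta(S_D>k)$. Then
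$$f'(\theta)=\sum_{u\in D}\partial_\theta q_\theta(u/M)\,P_\theta(S_{D\setminus\{u\}}=k).$$
Each probability on the right is at most $4P_\theta(S_D=k)$, since $q_\theta\le3/4$.

Let $\theta\ge\theta_0=M^{-1/s}$. At most $3\theta M$ of the derivatives are nonzero, and each is at most $C\theta^{m-1}$ in absolute value. Also $q_\theta(t/M)=3\theta^m/4$, so $v_t\ge3\theta^m/16$. It follows that
$$f'(\theta)\le CMv_tP_\theta(S_D=k).$$
At $\theta=1$, all response probabilities equal $3/4$. Markov's inequality for the number of nonresponses gives $f(1)\ge1/2$. At the other end, $f(\theta_0)\le E_{\theta_0}S_D\le3M\theta_0^{m+1}\le3\theta_0\le1/4$. Integration over $[\theta_0,1]$ completes the proof. ∎

Take $0<\alpha\le1/M$ and a function $\psi$ with $|\psi|\le C$ and $\alpha\psi\in\Sigma(s,C)$. Put $T=\sum_t\psi(t/M)R_t$. Introduce a sign $\xi\in\{-1,1\}$, and give $(p^0,\xi,R)$ the law proportional to
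$$e^{\xi\alpha T}\,dP_0.\tag{10}$$
Given $U=(p^0,\xi)$, the responses are independent, with propensity path
$$p_U=\frac{p^0e^{\xi\alpha\psi}}{1-p^0+p^0e^{\xi\alpha\psi}}.$$
This is a smooth function of two bounded Hölder functions, so Assumption 2 holds with some $L_0(s)$.

Since $|\alpha T|\le C$, the density of $(p^0,R)$ relative to $P_0$ is bounded below. Each $v_t$ is also at least a constant times its value under $P_0$. The conclusion of Lemma 4 therefore persists, and Assumption 4 holds with some $\kappa_0(s)$. Finally, (10) gives $E[\xi\mid R]=\tanh(\alpha T)$.

Let $\nu=E\xi$ and $0\le\tau\le1/4$. Generate binary outcomes according to Assumption 3 in two ways:
$$\begin{aligned}P:&\quad\mu(U)=(3+\xi)/8,&&\Delta(a)=\tau;\\ P':&\quad\mu(U)=(3+\nu)/8,&&\Delta(a)=\tau+\{\tanh(\alpha Ma)-\nu\}/8.\end{aligned}$$
The log and the control outcome each have the same law under $P$ and $P'$. The conditional means of $Y^1$ given $R$ are
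$$\tfrac38+\tau+\tfrac18\tanh(\alpha T)\qquad\text{and}\qquad\tfrac38+\tau+\tfrac18\tanh(\alpha S).$$
Both lie in $[1/4,3/4]$. The Kullback–Leibler divergence between the two trials therefore satisfies
$$\mathrm{KL}\le CN\alpha^2E(T-S)^2.\tag{11}$$

### 5.2 Lower bounds

**Theorem 3.** *Let $L\ge L_0(s)$, $\kappa\le\kappa_0(s)$ and $M\ge12^s$. Then*
$$\inf_{\widetilde\Delta}\sup_{\mathcal P}E\|\widetilde\Delta-\Delta\|\ge c\min(1,r_{N,M}).$$
*The same bound holds for estimating $\gamma$ subject to $\Delta_{\rm ITT}\ge1/8$, even if the analyst is told $h$. Moreover, $\mathcal P$ contains two laws with identical observed distributions whose curves, and whose values of $\gamma$, differ by at least $cM^{1-s}$.*

*Proof.* Take $\tau=1/4$. Both curves above are then nondecreasing, with values in $[1/8,1/2]$. The curves differ by at least $c\alpha M$, and so do their values of $\gamma$. Since $\gamma=1$ under $P$, the same $h$ represents both.

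Choose a smooth kernel $K$ supported on $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,m$. Let $\Psi(y)=\int_y^\infty K$ and $\chi(y)=\Psi(y)-1\{y<0\}$. The function $\chi$ vanishes for $|y|\ge1$. Integration by parts shows that it is orthogonal to polynomials of degree less than $m$.

For $1/(2M)\le b\le M^{-1/s}$ and a constant $0<\zeta\le1$, set
$$x_0=1+\frac1{2M},\qquad\psi(x)=\Psi\Big(\frac{x-x_0}{b}\Big),\qquad\alpha=\zeta b^s.$$
These choices meet the requirements of Section 5.1, and
$$T-S=\sum_t\chi\Big(\frac{t/M-x_0}{b}\Big)R_t.$$
Given $U$, this sum has variance at most $CMb$. Its conditional mean is within $C$ of
$$M\int\chi\{(x-x_0)/b\}\,p_U(x)\,dx,$$
because the integrand has total variation at most $C$. By Taylor expansion and orthogonality, the displayed expression is $O(Mb^{s+1})=O(1)$. Thus $E(T-S)^2\le CMb$, and (11) is at most $C\zeta^2NMb^{2s+1}$.

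If $b=1/(2M)$, every argument of $\chi$ in the sum is an odd integer. Then $T=S$, and the observed distributions coincide. This proves the last claim.

For the other claims, take
$$b=\max\Big\{\frac1{2M},\ \min\big((NM)^{-1/(2s+1)},\,M^{-1/s}\big)\Big\}.$$
For small $\zeta$, the divergence is at most one. The separation is at least $cMb^s\ge c\min(1,r_{N,M})$. By Le Cam's two-point bound [7], a divergence of at most one forces the maximum risk to be at least a fixed fraction of the separation. ∎

Theorems 2 and 3 determine the minimax rate. Its first term equals $(M^{s+1}/N^s)^{1/(2s+1)}$, which gives the consistency criterion of Section 1. The next result shows how completely identification can fail without the later messages or without enough smoothness.

**Corollary 3.** *Under the conditions of Theorem 3, suppose either that only $R_1,\dots,R_M$ are recorded or that $s=1$. Then $\mathcal P$ contains two laws with the same observed distribution and $\Delta_{\rm ITT}\ge c$, one having $\gamma=0$ and the other $\gamma=1$.*

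*Proof.* In the first case, take $\psi\equiv1$ and $\alpha=1/M$. Apply (10) to the first $M$ responses only, and draw the later ones independently from $p_U$. In the second case, take $b=\alpha=1/(2M)$ in the preceding proof.

In both cases $T=S$, so the observed distributions coincide. Also $\nu=E\tanh(\alpha MA)\ge c$, because $\alpha M\ge1/2$, $E_0A=1/2$, and the tilted density is bounded below. Choose $\tau=\nu/8$. The two curves are then $\nu/8$ and $\tanh(\alpha Ma)/8$. ∎

## 6 Habit and abrupt changes in engagement

Subjects may respond out of habit, or disengage suddenly. For a smooth curve, both can be accommodated by asking for smoothness only of certain conditional expectations.

### 6.1 Assumptions and examples

Let $(\mathcal G_j)$ be a filtration to which $R$ is adapted. It may contain unmeasured variables. Write $E_j$ and $\operatorname{Cov}_j$ for conditioning on $\mathcal G_j$, and put $S_j=\sum_{t\le j}R_t$. Fix $s>1$ and an integer memory length $\ell\ge1$. Assume the following, almost surely, for each $j\in J$.

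**1′.** For $t>j$, $\sum_{|u-t|\le\ell}|\operatorname{Cov}_j(R_t,R_u)|\le L$. For $u>t+\ell$, $|\operatorname{Cov}_j(R_t,R_u)|\le L\{(u-j)/M\}^{s-1}$.

**2′.** For each $H\in\{1,Y^0\}$, some $f\in\Sigma(s,L)$ on $[j/M,2]$ satisfies $|E_j[HR_t]-f(t/M)|\le LM^{-s}$ for all $t>j+\ell$.

**3′.** $E[Y^1-Y^0\mid\mathcal G_{2M}]=\Delta(A)$, and $\Delta$ extends to a member of $\Sigma(\beta,L)$ on $[0,1]$, where $\beta=\max(2,2s-2)$.

**4′.** With $v_{j,t}=\sum_{|u-t|\le\ell}\operatorname{Cov}_j(R_t,R_u)$, we have $E[v_{j,t}1\{S_j=k\}]\ge\kappa/M$ for $j+\ell<t\le M$ and $0\le k\le j$.

The following two models satisfy 1′ and 2′ for a suitable $L$.

*Habit.* Given $U$, let $R$ be a Markov chain with response probability $a(t/M)+\phi(t/M)R_{t-1}$. Suppose that $a$ and $\phi$, which may depend on $U$, lie in a fixed Hölder ball of order $s$ on $(-\infty,2]$. Suppose also that $|\phi|\le\phi_0$ for some $\phi_0\in(0,1)$, and that $E[Y^0\mid U,R]=\mu(U)$. Take $\mathcal G_j=\sigma(U,R_1,\dots,R_j)$. Iterating the recursion gives $E_jR_t=f(t/M)+O(\phi_0^{t-j})$, where
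$$f(x)=\sum_{i\ge0}a(x-i/M)\prod_{0\le u<i}\phi(x-u/M).$$
The $i$th term has Hölder norm $O((i+1)^m\phi_0^i)$, so $f$ lies in a fixed Hölder ball. In addition, $|\operatorname{Cov}_j(R_t,R_u)|\le\phi_0^{|t-u|}$. Hence 1′ and 2′ hold with $\ell$ of order $\log M$.

*Abrupt changes.* Let $U(x)$ be a fixed, time-homogeneous Markov jump process on a finite state space. Given its path, let responses be independent with probabilities $q(U(t/M))$, and let $E[Y^0\mid U,R]=\int_0^1\mu(U(y))\,dy$. Let $\mathcal G_j$ contain the latent and observed histories through message $j$.

For $j<t<u$, the covariance is at most a constant times the probability of a jump in $(j/M,u/M]$, which is $O((u-j)/M)$. The function $E_jq(U(x))$ is smooth for $x\ge j/M$. For $x,y\ge j/M$, the function $E_j[q(U(x))\mu(U(y))]$ is continuous, with bounded derivatives on each side of $x=y$. Its integral over $y\in[j/M,1]$ therefore has a Lipschitz derivative in $x$. The contribution of $y<j/M$ is smooth. Hence 1′ and 2′ hold with $s=2$ and $\ell=1$, although the propensity paths jump.

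### 6.2 The rate

**Theorem 4.** *Under Assumptions 1′–4′, there is an estimator with*
$$E\|\widehat\Delta-\Delta\|\le C\{M(NM)^{-s/(2s+1)}+\ell^sM^{1-s}\}.$$
*The lower bound of Theorem 3 holds for this class under the same conditions on $L,\kappa,M$, with $L_0(s)$ enlarged if necessary. For bounded $\ell$, the minimax rate is therefore again $\min(1,r_{N,M})$.*

*Proof.* The laws of Section 5 satisfy 1′–4′ with $\mathcal G_j=\sigma(U,R_1,\dots,R_j)$. For 4′, use Lemma 4 with $D=\{1,\dots,j\}$. This gives the lower bound.

For the upper bound, take $w=\lceil\max\{\ell,M(NM)^{-1/(2s+1)}\}\rceil$, $b=w/M$ and $\varepsilon=Mb^s$. Again $M/\sqrt{Nw}\le\varepsilon$. We seek a risk of order $\varepsilon$, so we may assume that $\varepsilon$ is below a small constant.

*The instrument.* Put $j=M-3w$, which belongs to $J$. Now let $\operatorname{av}_t$ average over $M-2w<t\le M-w$, and define
$$V=\operatorname{av}_t\sum_{i=0}^mc_iR_{t+3wi},\qquad\bar v=\operatorname{av}_tv_{j,t}.$$
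By 2′ and (1),
$$|E_jV|+|E_j[VY^0]|\le C\varepsilon/M.\tag{12}$$
Consider the conditional covariance matrix of the responses with indices in $(j,\,j+3(m+1)w]$. By 1′, in each row the entries at distance greater than $\ell$ from the diagonal have absolute sum at most $Cwb^{s-1}=C\varepsilon$. The other entries have absolute sum at most $L$. Because $w\ge\ell$, it follows that
$$E_jV^2\le C/w,\qquad\operatorname{Var}_jS\le Cw,\qquad|\operatorname{Cov}_j(V,S)-\bar v|\le C\varepsilon.\tag{13}$$

Divide $[0,1)$ into equal cells $[x_i,x_i+\rho)$, $i=1,\dots,1/\rho$, with $8b\le\rho\le16b$. Let $1_i$ indicate that $S_j/M$ belongs to cell $i$, and put $\pi_i=E1_i$. On that event, $A\in[x_i,x_i+2\rho]$. By 4′,
$$\lambda_i:=E[\bar v1_i]\ge\kappa(M\rho-3w-1)/M\ge\kappa\rho/2.$$

Let $\delta$ and $\delta'$ be bounded by $C$, with $\delta'$ Lipschitz. On cell $i$,
$$ME_j[V\delta(A)]=\delta'(x_i)\bar v+O(\varepsilon+\rho\|\delta''\|_\infty).\tag{14}$$
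To see this, use (12) to replace the expectation by a covariance, and subtract from $\delta$ its tangent at $x_i$. The remainder has Lipschitz constant at most $2\rho\|\delta''\|_\infty$ on the range of $A$. Now apply (13) and Cauchy–Schwarz.

*The estimator.* Define
$$\widehat\lambda_i=M\mathbb P_1[V(A-x_i)1_i],\qquad\omega_i=\frac{\rho}{\max(\widehat\lambda_i,\kappa\rho/2)}\le\frac2\kappa.$$
By (14), the bias of $\widehat\lambda_i$ is at most $C\varepsilon\pi_i$. By (13), its standard deviation is at most $C\varepsilon\rho\sqrt{\pi_i}$. Since $|\omega_i\lambda_i-\rho|\le(2/\kappa)|\widehat\lambda_i-\lambda_i|$,
$$E\sum_i|\omega_i\lambda_i-\rho|\le C\varepsilon.\tag{15}$$
Put $\Gamma_k(H)=M\sum_{i\le k}\omega_i\mathbb P_2[VH1_i]$. Let $\widehat G$ minimize $\max_k|\Gamma_k(Y-G(A))|$ over the compact class $G\in\Sigma(\beta,L)$. With $\delta=\widehat G-\Delta$, this implies
$$\max_k|\Gamma_k(\delta(A))|\le2\max_k|\Gamma_k(Y-\Delta(A))|.\tag{16}$$

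*The risk.* Condition on the first half of the sample. For each fixed $H$ bounded by $C$, (5) and (13) bound the expected maximal fluctuation of $\Gamma_k(H)$ by $C\varepsilon$. The representation
$$f(A)=f(0)+\int_0^1f'(x)1\{A>x\}\,dx$$
makes this bound uniform over $H=f(A)$ with $f\in\Sigma(\beta,2L)$. It therefore applies to the random function $\delta$.

By 3′ and (12), the mean of $\Gamma_k(Y-\Delta(A))$ is $O(\varepsilon)$. So the right side of (16) has expectation at most $C\varepsilon$. By (14) and a Riemann sum, the mean of $\Gamma_k(f(A))$, for fixed $f\in\Sigma(\beta,2L)$, equals
$$f(k\rho)-f(0)+O\Big(\sum_i|\omega_i\lambda_i-\rho|+\varepsilon+\rho\|f''\|_\infty\Big).$$
Between cell endpoints, $f$ is within $\rho^2\|f''\|_\infty$ of its linear interpolant. Together with (15), these facts show that $Q=\|\delta-\delta(0)\|_\infty$ satisfies
$$Q\le\Xi+C_1\rho\|\delta''\|_\infty,\qquad E\Xi\le C\varepsilon,\tag{17}$$
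for a nonnegative random variable $\Xi$.

If $s\le2$, then $\rho\le16b^{s-1}\le16\varepsilon$, and so $EQ\le C\varepsilon$. If $s>2$, use
$$\|\delta''\|_\infty\le C_2(x^{-2}Q+x^{\beta-2}),\qquad0<x\le1.$$
This follows by applying Markov's polynomial inequality to a Taylor polynomial on an interval of length $x$. Take $x^2=2C_1C_2\rho$, which is at most one for small $\varepsilon$. Then (17) gives $Q\le2\Xi+C\rho^{\beta/2}$, and $\rho^{\beta/2}=\rho^{s-1}\le C\varepsilon$.

Finally, set $\widehat\Delta=\widehat\Delta_{\rm ITT}+\widehat G-\mathbb P\widehat G(A)$ and argue as in (9). ∎

## 7 Discussion

We have given conditions under which both $\gamma$ and $h$ can be learned from a two-arm trial with unmeasured confounding and a direct effect of assignment. The only additional data are the message-level responses around the outcome date.

The conditions are substantive. Information about the increments of $\Delta$ comes from responses shortly before the outcome. The conclusions therefore rely on all $M$ responses counting equally, and a delayed effect would violate this. They can also fail if the outcome visit itself changes responding. Additivity is used to pass from increments to the principal effects of [1]; without it, Corollary 1 describes what remains.

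The required samples are large. REACH had 109 intervention subjects in the analysis of [1] and about 180 days of messages, far from the regime $N\gg M^{1+1/s}$. The method is suited to large deployments, and Theorem 3 supports the continued use of sensitivity analysis in small trials. Our estimators take the smoothness and class constants as given. We have not optimized constants or studied numerical performance.

Subsequent work on engagement has extended the bounding approach of [1]; see Joseph [8]. Other routes to principal effects use principal ignorability [9], sensitivity bounds around it [10], or auxiliary baseline variables [11].

Our construction draws on several ideas from outside that literature. Flanders et al. [3] and Elwert and Pfeffer [4] use future exposures to reduce confounding. Miao et al. [12] identify effects of multiple treatments from auxiliary variables or null treatments. They leave the outcome model unrestricted, but require a confounder of known dimension, an essentially identified latent model, and completeness. D'Amour [13] shows that conditional independence of treatments is insufficient for identification, and Corollary 3 is a result of that kind with additivity imposed. For constant propensities, the exact case of Theorem 1 is akin to the sufficient-statistic arguments of Arkhangelsky and Imbens [14].

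Datta and Stein [5] obtain smoothness thresholds for estimating a linear slope by differencing, with both exposure and outcome observed throughout a spatial domain. Kneip et al. [15] correlate local differences of a functional predictor with a scalar outcome to locate points of impact. The ratio in Section 3 resembles that of a fuzzy regression discontinuity design [16], and Eckles et al. [17] use noise around a latent trait as a source of randomization. To our knowledge, none of these works recovers a nonparametric effect of cumulative exposure from a single outcome under an infinite-dimensional confounder, or gives the minimax rate for doing so. Adaptation to unknown $s$, and the treatment of delayed effects, remain open.

## References

1. Spieker AJ, Greevy RA, Nelson LA, Mayberry LS. Bounding the local average treatment effect in an instrumental variable analysis of engagement with a mobile intervention. arXiv:2008.06473, 2020.
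2. Frangakis CE, Rubin DB. Principal stratification in causal inference. *Biometrics*, 2002.
3. Flanders WD, Strickland MJ, Klein M. A new method for partial correction of residual confounding in time-series and other observational studies. *American Journal of Epidemiology*, 2017.
4. Elwert F, Pfeffer FT. The future strikes back: using future treatments to detect and reduce hidden bias. *Sociological Methods & Research*, 2022.
5. Datta A, Stein ML. Infill consistent estimability of the regression slope between Gaussian random fields under spatial confounding. arXiv:2506.09267.
6. van der Vaart AW, Wellner JA. *Weak Convergence and Empirical Processes*, Sections 2.2–2.3. Springer, 1996.
7. Tsybakov AB. *Introduction to Nonparametric Estimation*, Theorem 2.2. Springer, 2009.
8. Joseph JG. *Causal Approaches to Quantifying the Role of Engagement in Studies of Mobile Health Interventions*. Dissertation, Vanderbilt University, 2024.
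9. Lu S, Jiang Z, Ding P. Principal stratification with continuous post-treatment variables: nonparametric identification and semiparametric estimation. arXiv:2309.12425.
10. Chen X, Harhay MO, Li F. Beyond principal ignorability: sharp sensitivity bounds for principal stratification. arXiv:2606.01669.
11. Jiang Z, Ding P. Identification of causal effects within principal strata using auxiliary variables. *Statistical Science*, 2021.
12. Miao W, Hu W, Ogburn EL, Zhou X. Identifying effects of multiple treatments in the presence of unmeasured confounding. arXiv:2011.04504.
13. D'Amour A. On multi-cause causal inference with unobserved confounding: counterexamples, impossibility, and alternatives. arXiv:1902.10286.
14. Arkhangelsky D, Imbens GW. Double-robust identification for causal panel data models. arXiv:1909.09412.
15. Kneip A, Poß D, Sarda P. Functional linear regression with points of impact. *Annals of Statistics*, 2016.
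16. Hahn J, Todd P, van der Klaauw W. Identification and estimation of treatment effects with a regression-discontinuity design. *Econometrica*, 2001.
17. Eckles D, Ignatiadis N, Wager S, Wu H. Noise-induced randomization in regression discontinuity designs. arXiv:2004.09458.
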